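# A Short Proof of the Random Interval Distillation Theorem for Markov Chain Bernoulli Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Wu proved that random interval distillation (RID) recovers the number of change-points in a network with Markovian edges and encloses each one in a short interval. We give an elementary proof of this theorem from Hoeffding's lemma and a net of the sphere. It yields the same probability bound, with an explicit constant and a weaker signal condition. We also treat their companion localization theorem. We prove its stated rate for jumps of size at most $\log T$, show that it can fail for larger jumps, and obtain a better rate for all jump sizes after a small change to the refinement step.

**Keywords:** change-point detection, dynamic network, heterogeneous Markov chain, concentration inequality

## 1 Introduction

Contact and trade networks are often recorded over time, and an edge present at one observation tends to persist to the next. A change-point method for such data has to distinguish this persistence from a change in the connection probabilities. Wang, Yu and Rinaldo [15] studied detection and localization for independent networks. Jiang, Li and Yao [9] modelled the edges as two-state Markov chains, and Chatterjee et al. [4] proved concentration inequalities for correlated network sequences, with an application to change-points.

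Fan and Wu [5] allow multiple changes and time-varying transition probabilities. Their RID procedure draws random intervals as in wild binary segmentation [6], keeps those on which a cumulative sum (CUSUM) has large operator norm, and makes two greedy passes through them. Disjoint significant intervals are also used to count changes in [8]. The main theorem of [5], Theorem 3.1 there, says that RID returns exactly one short interval for each change-point.

The proof in [5] is the only one we know. It rests on three substantial results: Paulin's inequality for Markov chains [12], the matrix norm bound of Bandeira and van Handel [1], and Samson's convex concentration inequality [13]. Recent general inequalities do not replace these directly. The short argument of [10] concerns homogeneous chains. The matrix bounds of [16] have a variance proxy of order at least $n^2$ for networks on $n$ nodes, whereas order $n$ is needed.

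We avoid all three results. A CUSUM is a combination of two unweighted sums, and the conditional mean of a binary chain is affine in its current state. These two facts reduce the noise bound to Hoeffding's lemma. Our contributions are as follows.

1. **An elementary proof of the distillation theorem.** The proof has four short steps and no auxiliary lemmas. It covers every minimal spacing $\Delta\ge4$; for $\Delta\le3$ the statement is false (Remark 2).
2. **An explicit and weaker condition.** The unspecified constant in [5] can be taken to be $13$, and temporal dependence costs less in the $\sqrt{\log T}$ term.
3. **Localization.** We prove a corrected form of Theorem 3.3 of [5], show that a correction is necessary, and give a variant that attains the rate stated there. The first contribution does not depend on this one.

The individual techniques are known. The martingale method for inhomogeneous chains appears in [11], its use on blocks of mixing-time length in [12], and the net argument in [14]. Isolating each change by a random interval comes from [6] and [5], and our analysis of the greedy passes develops an induction in [5].

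Section 2 gives the model, Section 3 the algorithms and results, and Section 4 concludes. The proofs are in the appendix.

### 1.1 Notations

Intervals $(s,e]$ consist of integers. We write $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$. The symbols $c,C_0$ denote positive absolute constants that may change from line to line. Throughout, $T\ge3$.

## 2 Preliminary

### 2.1 Markov chain Bernoulli network

**Definition 2.1.** Symmetric random matrices $A(1),\dots,A(T)\in\{0,1\}^{n\times n}$ form a *Markov chain Bernoulli network* if the processes $\{A_{ij}(t)\}_{t=1}^T$, $i\le j$, are independent Markov chains, not necessarily homogeneous or stationary.

Independence refers to the whole edge processes, which is how it is used in the proofs of [5]. Let
$$\Xi=\max_{i,j,t}\big|\mathbb P(A_{ij}(t)=1\mid A_{ij}(t-1)=1)-\mathbb P(A_{ij}(t)=1\mid A_{ij}(t-1)=0)\big|.$$
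We assume $\Xi<1$ and put
$$V=\frac{1+\Xi}{1-\Xi},\qquad \gamma=\min\{\log(1/\Xi),1\}.$$
In [5], $\gamma$ is written $\log^*(1/\Xi)$. Since $1+\Xi\le1+\sqrt\Xi$ and $V=1+2/(\Xi^{-1}-1)\le 1+2/\log(1/\Xi)$, we have
$$V\le(1-\sqrt\Xi)^{-1},\qquad V\le3/\gamma.\tag{1}$$

### 2.2 Change-point detection setups

The change-points $\eta_1<\dots<\eta_K$ are the times $t$ with $\mathbb EA(t)\ne\mathbb EA(t-1)$. Put $\theta_k=\eta_k-1$, $\theta_0=0$, $\theta_{K+1}=T$ and $D_k=\mathbb EA(\theta_k)-\mathbb EA(\eta_k)$. Define
$$\Delta=\min_{0\le k\le K}(\theta_{k+1}-\theta_k),\quad \kappa=\min_k\|D_k\|_{op},\quad \kappa_2=\min_k\|D_k\|_F,\quad r=\max_k\operatorname{rank}D_k.$$
We say that $(s,e]$ *straddles* $\theta_k$ if $s<\theta_k<e$.

## 3 Change-point estimation

### 3.1 Methodology

Let $P$ be a set of times with $a\ge1$ elements up to $t$ and $b\ge1$ elements after $t$. Its CUSUM at $t$ is
$$\tilde A_P^t=\sqrt{\frac{ab}{a+b}}\Big(\frac1a\sum_{u\in P,\,u\le t}A(u)-\frac1b\sum_{u\in P,\,u>t}A(u)\Big).\tag{2}$$

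**Algorithm 1 (distillation [5]).** The inputs are a threshold $\tau$ and an integer $M$.

1. Draw $M$ intervals $(s,e]$, independently of each other and of the data, each by ordering two independent uniform points of $\{1,\dots,T\}$. Let $S$ consist of those with $\max_{s<t<e}\|\tilde A_{(s,e]}^t\|_{op}>\tau$.
2. Among the intervals with the smallest right endpoint, select the shortest. Record that endpoint and delete all intervals meeting the selected one. Repeat until none remains, obtaining $r_1<\dots<r_{\hat K}$.
3. Start again from $S$ and do the same with left and right interchanged, obtaining $l_{\hat K}>\dots>l_1$. Output $\hat K$ and the intervals $[l_j,r_j]$.

### 3.2 Localization for low-rank networks

The refinement in [5] follows [15]. It estimates the direction of a jump by singular value thresholding [3] and projects a second sample on that direction.

Fix a threshold $\tau_2$ and a positive integer $L$. Let $\hat\Delta$ be the smallest gap in the sequence formed by $1$, the midpoints of the intervals $[l_k,r_k]$, and $T+1$. For each $k$, put
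$$s=\lfloor l_k-\hat\Delta/16\rfloor,\qquad v=\lfloor(l_k+r_k)/2\rfloor,\qquad e=\lfloor r_k+\hat\Delta/16\rfloor,$$
and increase $e$ by $L$ if $\lfloor(e-s-1)/L\rfloor$ is odd. Let $P$ and $Q$ be the times in $(s,e]$ congruent modulo $2L$ to $s+1$ and to $s+1+L$, respectively.

**Algorithm 2 (localization [5]).**

1. Set to zero the eigenvalues of $\tilde A_P^v$ of modulus below $\tau_2$. Then clip the entries at $\pm\sqrt{ab/(a+b)}$, with $a,b$ as in (2). Call the result $\hat Y$.
2. Let $\hat\eta_k^*$ maximize $\langle\tilde A_Q^t,\hat Y\rangle$ over $s+(e-s)/100<t\le e-(e-s)/100$.
3. Output a maximizer $\hat\eta_k$ of $\|\tilde A^t_{(\hat\eta_k^*-2L,\,\hat\eta_k^*+2L]}\|_{op}$.

Ties are broken by any fixed rule applied to the set of maximizers. We also consider a variant that keeps every observation near the change.

**Algorithm 2′.** Put $g=\lfloor\hat\Delta/64\rfloor$, $P'=P\setminus(s+g,e-g]$ and $Q'=(s+2g,e-2g]$. Compute $\hat Y$ from $P'$ instead of $P$, and output $\hat\eta_k'=1+\arg\max_t\langle\tilde A_{Q'}^t,\hat Y\rangle$.

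### 3.3 Theoretical results

**Theorem 3.1 (Distilled intervals).** *Let $\Delta\ge4$ and $\rho=7\sqrt{V(n+\log T)}$. If $\rho\le\tau<\kappa\sqrt\Delta/4-\rho$, then*
$$\mathbb P\Big(\hat K=K,\text{ and }\eta_j\in[l_j,r_j],\ r_j-l_j\le\frac\Delta2\text{ for all }j\Big)\ge1-\frac1T-\frac T\Delta\exp\Big(-\frac{M\Delta^2}{32T^2}\Big).\tag{3}$$

**Remark 1 (Comparison with [5]).** Theorem 3.1 of [5] asserts (3), for a sufficiently large constant $C$, under the conditions
$$\text{(I)}\ \ \kappa\sqrt\Delta>8CR,\qquad\text{(II)}\ \ CR<\tau<\frac{\kappa\sqrt\Delta}4-CR,\qquad\text{where } R=\frac{\sqrt{\log T}}{1-\sqrt\Xi}+\sqrt{\frac n\gamma}.$$
By (1), $\rho\le7\sqrt3\,R\le13R$. Their theorem therefore follows for every $C\ge13$. Moreover, the coefficient of $\sqrt{\log T}$ improves from order $(1-\Xi)^{-1}$ to order $(1-\Xi)^{-1/2}$.

The proof in [5] bounds the mean of the operator norm and its fluctuations separately. Here one union bound does both. Likewise, one induction replaces the optimality of the greedy rule, the two inequalities between $\hat K$ and $K$, and the lemma that $l_j<r_j$.

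**Remark 2 (The condition $\Delta\ge4$).** This condition is not written in [5], but it is necessary. The proof below shows that, with probability at least $1-1/T$, every member of $S$ straddles some $\theta_k$. If also $\hat K=K$, each pass selects $K$ disjoint such intervals, so $l_j<\theta_j<r_j$ and $r_j-l_j\ge2$. For $\Delta\le3$ the left side of (3) is thus at most $1/T$. Yet (I) and (II) can hold when $n$ is large, and the right side tends to $1-1/T$ as $M\to\infty$.

For localization we use the assumption of [5] unchanged.

**Assumption 3.2.** (a) For a constant $c_7>1$, we have $n\le T^{c_7-1/2}$ and $T^{-c_7}\le\mathbb EA_{ij}(t)\le1-T^{-c_7}$ for all $i,j,t$. (b) $\log T=o(\gamma\Delta)$. (c) $\sqrt{nr}\log^{3/2}T=o(\kappa_2\sqrt{\gamma\Delta})$.

**Theorem 3.3 (Localization rate).** *Suppose that the conditions of Theorem 3.1 and Assumption 3.2 hold, and that the right side of (3) tends to $1$. Take $\tau_2=C_7(\sqrt n+\sqrt{\log T})$ and $L=\lfloor c_8\log T/\gamma\rfloor$, with constants $C_7>8$ and $c_8\ge c_7$. Then, with probability tending to $1$, $\hat K=K$ and*
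$$\max_k|\hat\eta_k-\eta_k|\le C_0L\Big(1+\frac{\log T}{\kappa_2^2}\Big),\qquad \max_k|\hat\eta_k'-\eta_k|\le C_0\frac{\log T}{\gamma\kappa_2^2}.\tag{4}$$

Theorem 3.3 of [5] states the rate $c_8\log^3T/(\gamma\kappa_2^2)$ for Algorithm 2. The first bound in (4) implies this rate when $\kappa_2\le\log T$. The second shows that Algorithm 2′ improves on it by a factor $\log^2T$ for every $\kappa_2$. For Algorithm 2 itself, the additive term $L$ cannot be removed.

**Proposition 3.4.** *There are models and tuning parameters satisfying (I), (II) and the hypotheses of Theorem 3.3, with $\Xi=0$, $K=r=1$ and $\kappa_2=\log^2T$, such that $\mathbb P(|\hat\eta_1-\eta_1|\le L/10)\le1/2$ for all large $T$.*

In this example the rate stated in [5] tends to zero, while $L\to\infty$.

## 4 Conclusion

The guarantee for RID follows from a sub-Gaussian bound for the sum of one edge over an interval, a union bound, and an induction along the greedy pass. The same noise bound leads to the localization rates. We have not considered the localization result for networks without self-loops or the clustering-based choice of threshold in [5].

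## A Proofs

We use two textbook facts.

* **Hoeffding's lemma [7].** If $X$ takes values in an interval of length $d$, then $\mathbb E\exp(\lambda(X-\mathbb EX))\le\exp(\lambda^2d^2/8)$ for all real $\lambda$.
* **Nets [14, Lemmas 5.2 and 5.4].** There is a set $\mathcal N$ of at most $9^n$ unit vectors such that $\|W\|_{op}\le2\max_{x\in\mathcal N}|x^\top Wx|$ for every symmetric $n\times n$ matrix $W$.

### Proof of Theorem 3.1

**Step 1 (one edge).** Let $X_1,\dots,X_m$ be consecutive values of one edge, and let $Z$ be their sum. Since $X_t$ is binary, $\mathbb E(X_{t+1}\mid X_1,\dots,X_t)$ is an affine function of $X_t$ with slope of modulus at most $\Xi$. By iteration,
$$\mathbb E(X_{t+j}\mid X_1,\dots,X_t)\text{ is an affine function of }X_t\text{ with slope of modulus at most }\Xi^j.\tag{5}$$
Let $h=\sum_{j\ge1}\Xi^j$, so that $V=2h+1$. Cut $\{1,\dots,m\}$ into blocks of length $\lfloor h\rfloor+1$, the last possibly shorter, and reveal the blocks in order.

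Fix the values before a block $B$. As the values in $B$ vary, the updated conditional mean of $Z$ ranges over an interval of some length $d_B$. The block itself contributes at most $|B|$ to this length, and by (5) all later terms together contribute at most $h$. For a full block, $d_B\le|B|+h\le\min(2|B|,V)$. For the last block, $d_B\le|B|\le V$. In both cases $d_B^2\le2V|B|$. Applying Hoeffding's lemma conditionally to each martingale increment gives
$$\mathbb E\exp(\lambda(Z-\mathbb EZ))\le\exp(\lambda^2Vm/4).\tag{6}$$

**Step 2 (all CUSUMs).** For an interval $I$, put $W_I=\sum_{t\in I}(A(t)-\mathbb EA(t))$. Let $U$ be a fixed symmetric matrix with $\|U\|_F\le1$. Then $\langle W_I,U\rangle$ is a linear combination of the independent entries $(W_I)_{ij}$, $i\le j$, and the squares of its coefficients sum to at most $2$. By (6) and Chernoff's bound,
$$\mathbb P\big(|\langle W_I,U\rangle|>u\sqrt{V|I|}\big)\le2\exp(-u^2/2).\tag{7}$$
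Take $U=xx^\top$ and $u^2=6(n+\log T)$, and sum over $x\in\mathcal N$ and the at most $T^2$ intervals. Since $2\cdot9^n\le\exp(3n)$, with probability at least $1-1/T$ we have
$$\|W_I\|_{op}\le2u\sqrt{V|I|}\le\rho\sqrt{|I|/2}\quad\text{for all }I.$$
On this event, (2) gives, for all $s<t<e$,
$$\|\tilde A_{(s,e]}^t-\mathbb E\tilde A_{(s,e]}^t\|_{op}\le\rho\,\frac{\sqrt a+\sqrt b}{\sqrt{2(a+b)}}\le\rho.\tag{8}$$

**Step 3 (the random intervals).** Call $(\theta_k-a,\theta_k+b]$ *good for $k$* if the positive integers $a,b$ satisfy $a+b\le\Delta/2$ and $ab/(a+b)\ge\Delta/16$. There are at least $\Delta^2/64$ such pairs:

* For $4\le\Delta\le8$, take $(1,1)$. For $9\le\Delta\le11$, take $(2,2)$ and $(1,3)$.
* For $\Delta\ge12$, take all $a,b\ge\Delta/8$ with $a+b\le\Delta/2$. With $j=\lfloor\Delta/2\rfloor-2\lceil\Delta/8\rceil\ge(\Delta-9)/4$, their number is $(j+1)(j+2)/2\ge(\Delta-5)(\Delta-1)/32\ge\Delta^2/64$.

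A good interval has its endpoints in $\{1,\dots,T\}$, so a single draw produces it with probability $2/T^2$. Also $K\le T/\Delta$. Hence, except with probability at most $(T/\Delta)\exp(-M\Delta^2/(32T^2))$, a good interval $(s_k,e_k]$ is drawn for every $k$.

**Step 4 (distillation).** Suppose that the events of Steps 2 and 3 both occur. An interval straddling no $\theta_k$ has CUSUMs of mean zero, so by (8) it is not in $S$. Each $(s_k,e_k]$ is in $S$, because its CUSUM at $\theta_k$ has mean $\sqrt{ab/(a+b)}\,D_k$, of norm at least $\kappa\sqrt\Delta/4>\tau+\rho$. Since good intervals have length at most $\Delta/2$, we have $e_{k-1}\le s_k$, where $e_0=0$.

Put $r_0=0$. In round $j$ of the forward pass, all remaining right endpoints are at least $r_j$. The survivors of that round are therefore exactly the members of $S$ with left endpoint at least $r_j$. We claim that for $j=1,\dots,K$, round $j$ takes place and
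$$\theta_j<r_j\le e_j.$$
Indeed, suppose that $\theta_{j-1}\le r_{j-1}\le e_{j-1}$, as is true for $j=1$. Then $(s_j,e_j]$ is still present, so $r_j\le e_j$. Every interval still present starts at or after $\theta_{j-1}$, so it straddles some $\theta_k$ with $k\ge j$. Thus $r_j>\theta_j$, proving the claim.

No member of $S$ starts after $\theta_K$, so nothing survives round $K$ and $\hat K=K$. By symmetry, the backward pass has $K$ rounds and gives $s_j\le l_j<\theta_j$. Therefore
$$s_j\le l_j<\theta_j<\eta_j\le r_j\le e_j,\qquad r_j-l_j\le\Delta/2.\tag{9}$$
This proves (3). ∎

### Proof of Theorem 3.3

Let $T$ be large. Assumption 3.2 gives $L=o(\Delta)$. Since $\Xi\le\exp(-\gamma)$, we also have $\omega:=\Xi^L\le3T^{-c_7}$.

**Step 1 (the windows).** Call an integer tuple $(s,v,e,g)$ *admissible* if, for some $1\le k\le K$,
$$e-s\le\Delta,\qquad g\ge\Delta/200,\qquad v,\theta_k\in[s+4g,e-4g].$$
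Then $(s,e]$ straddles only $\theta_k$. On the event (9), each midpoint is within $\Delta/4$ of its change-point, so $\Delta/2\le\hat\Delta\le3\Delta/2$. Moreover, $l_k<v<r_k$ and $e-s\le11\Delta/16+L+1$. The tuples used by the algorithms are therefore admissible.

These tuples depend on the data, so we prove the following bounds simultaneously for all admissible tuples, of which there are at most $T^4$. For a given tuple, write $\theta=\theta_k$, $D=D_k$ and $d=\|D\|_F$.

**Step 2 (the direction).** By (5), a chain observed every $2L$ steps has dependence coefficient at most $\omega^2=o(1)$. There are at most $T^2$ arithmetic progressions with this step, and $v$ splits each of $P$ and $P'$ into two of them. The proof of (8), with $V=1+o(1)$, shows that with probability at least $1-1/T$ all the matrices $\tilde A_P^v$ and $\tilde A_{P'}^v$ differ from their means by less than $\tau_2$ in operator norm.

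By (2), each such mean is $\alpha D$ with $\alpha=\beta\sqrt{ab/(a+b)}$. Here $\beta$ is the difference between the proportions of times up to $\theta$ in the left and right samples. Admissibility gives $c\le\beta\le1$ and $a,b\ge c\Delta/L$, so $\alpha\ge c\sqrt{\Delta/L}$.

By Weyl's inequality, the thresholded matrix has rank at most $r$. It lies within $2\tau_2$ of $\alpha D$ in operator norm. Clipping cannot increase any entrywise error, because $|\alpha D_{ij}|\le\sqrt{ab/(a+b)}$. Hence, by Assumption 3.2(c),
$$\|\hat Y-\alpha D\|_F\le2\tau_2\sqrt{2r}\le\alpha d/3.$$
Put $U=\hat Y/\|\hat Y\|_F$, with $U=0$ if $\hat Y=0$. The last display implies $\langle D,U\rangle\ge d/2$.

**Step 3 (the projected noise).** Put $\xi_t=\langle A(t)-\mathbb EA(t),U\rangle$. We show that, with probability tending to $1$,
$$\Big|\sum_{t\in I}\xi_t\Big|\le\sigma\sqrt{|I|}\tag{10}$$
for all admissible tuples and all runs $I$ of consecutive elements of $Q$ or $Q'$. The value of $\sigma$ depends on the algorithm.

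*Algorithm 2.* Condition on the observations at the times in $P$, which fixes $U$. Any two times of $Q$ are separated by a time of $P$. By the Markov property, the variables $A_{ij}(t)$, $t\in Q$, $i\le j$, are conditionally independent, and the law of each depends only on the same edge at the neighbouring times of $P$. By Hoeffding's lemma, the sum in (10) is within $\sqrt{7|I|\log T}$ of its conditional mean, except with probability $2T^{-7}$.

By Lemma B.1 and Cauchy–Schwarz, the conditional mean of $\xi_t$ has modulus at most $9n\omega+6d\,\mathbf 1\{t\le\theta<t+L\}$. The indicator is nonzero for at most one $t\in Q$, and $n\omega\le3/\sqrt T$. A union bound over at most $T^6$ choices gives (10) with $\sigma=\sqrt{7\log T}+27+6d$.

*Algorithm 2′.* Consider the observations on $(s,s+g]$, on $Q'$ and on $(e-g,e]$. By (5) and the Markov property, their joint law is within total variation distance $2n^2\Xi^g$ of the product of the three marginal laws. This distance is $o(T^{-4})$ by Assumption 3.2(a) and (b). Under the product law, $U$ is independent of the observations on $Q'$, so (7) applies. A union bound gives (10) with $\sigma=\sqrt{14V\log T}$.

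**Step 4 (the maximizer).** Apply Lemma B.2 to the sequence $\langle A(t),U\rangle$ along $Q$ or $Q'$. Its mean drops by $\delta\ge d/2$ after the $q$-th of its $N$ terms. Admissibility gives $\min(q,N-q)\ge cN$ and places $\theta$ in the search range. The maximizing split $m$ therefore satisfies
$$|m-q|\le C_0\sigma^2/d^2.\tag{11}$$
For Algorithm 2, $|\hat\eta_k^*-\theta|\le2L(|m-q|+1)$ and $|\hat\eta_k-\hat\eta_k^*|\le2L$. For Algorithm 2′, $|\hat\eta_k'-\eta_k|=|m-q|$. Together with $d\ge\kappa_2$ and (1), these bounds give (4). ∎

### Proof of Proposition 3.4

Take $n=T$, $c_7=c_8=3/2$, $M=\lfloor\log T\rfloor$ and $\kappa=\log^2T$. Under $\mathbb P_\theta$, let all edges be independent, with probability $1/2$ up to time $\theta$ and $1/2+\kappa/n$ afterwards. The jump has rank one and $\kappa_2=\kappa$. Let $\theta$ range over the set $\Theta$ of $L$ consecutive integers starting at $\theta^*=\lfloor T/2\rfloor$. For large $T$, the hypotheses hold for every $\tau\in[\kappa\sqrt T/20,\kappa\sqrt T/10]$. All estimates below are uniform over $\Theta$.

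**Step 1 (there are two possible windows).** For $J=(s,e]$, the largest norm of a mean CUSUM is
$$F_\theta(J)=\kappa\sqrt{(\theta-s)_+(e-\theta)_+/(e-s)}.$$
This varies by at most $\kappa\sqrt L\le\rho$ over $\Theta$. On the event (8), the statistic of $J$ is thus within $2\rho$ of $F_{\theta^*}(J)$.

Given the draws, the thresholds within $2\rho$ of $F_{\theta^*}(J)$ for some drawn $J$ have measure at most $4M\rho=o(\kappa\sqrt T)$. By averaging, we can fix $\tau$ in the above range so that, with probability $1-o(1)$, $S$ consists exactly of the drawn intervals with $F_{\theta^*}(J)>\tau$. The grid $Q$ is then a function of the draws alone.

Since $\Xi=0$, the conditional means in Step 3 of the preceding proof vanish. Thus (11) holds with $\sigma^2=7\log T$ and forces $m=q$. The maximizers in the second step of Algorithm 2 are then the $2L$ times that split $Q$ as $\theta$ does. The set $\Theta$ meets at most two such cells. So, with probability $1-o(1)$, we have $\hat\eta_1^*\in\{z_1,z_2\}$, where $z_1,z_2$ depend only on the draws and lie within $3L$ of $\theta^*$.

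**Step 2 (the norms in these windows do not reveal $\theta$).** Both final windows lie in $H=(\theta^*-5L,\theta^*+5L]$. For $x\in\{\pm1\}^n$, conjugating every $A(t)-\frac12\mathbf 1\mathbf 1^\top$ by $\operatorname{diag}(x)$ preserves all CUSUM norms. It turns the post-change probabilities into $1/2+\kappa x_ix_j/n$. The norms therefore have the same joint law as under the mixture of these models over uniform $x$.

Let $\mathbb P_0$ be the law under which all edges are independent fair coins, and let $N\le10L$ be the number of post-change times in $H$. For the observations on $H$, the likelihood ratio of the mixture to $\mathbb P_0$ has second moment
$$\mathbb E\prod_{i\le j}\Big(1+\frac{4\kappa^2\varepsilon_i\varepsilon_j}{n^2}\Big)^N\le\mathbb E\exp\Big(\frac{2N\kappa^2}{n^2}\Big[\Big(\sum_i\varepsilon_i\Big)^2+n\Big]\Big)=1+o(1),$$
where the $\varepsilon_i$ are independent uniform signs. The last equality holds because $N\kappa^2/n\to0$ and the even moments of $n^{-1/2}\sum_i\varepsilon_i$ are at most those of a standard Gaussian. By Cauchy–Schwarz, the joint law of the CUSUM norms in $H$ is within total variation distance $o(1)$ of its law under $\mathbb P_0$.

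Let $G(z)$ be the output of the third step of Algorithm 2 for the window centred at $z$. We obtain
$$\mathbb P_\theta(|\hat\eta_1-\eta_1|\le L/10)\le\sum_{i=1}^2\mathbb P_0\big(|G(z_i)-\theta-1|\le L/10\big)+o(1).$$
The average of the right side over $\Theta$ is at most $2(L/5+1)/L+o(1)=2/5+o(1)$. Some $\theta\in\Theta$ therefore has the required property. ∎

## B Additional lemmas

Neither lemma is used for Theorem 3.1.

**Lemma B.1.** *Let $X_-,X,X_+$ be a binary Markov chain whose two transitions have dependence coefficient at most $\omega\le1/6$. Suppose that both values of $X_+$ have probability at least $\omega/3$. Then $|\mathbb E(X\mid X_-)-\mathbb EX|\le\omega$ and*
$$|\mathbb E(X\mid X_-,X_+)-\mathbb EX|\le9\omega+6|\mathbb EX-\mathbb EX_+|.$$

*Proof.* The first bound follows from (5), and the case $\omega=0$ is trivial. Fix $y\in\{0,1\}$. Put $p=\mathbb E(X\mid X_-)$, $\pi=\mathbb P(X_+=y)$ and $\delta=|\mathbb EX-\mathbb EX_+|$. By (5),
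$$p(1-p)\le\mathbb P(X=y\mid X_-)\le\pi+\delta+\omega,\qquad\mathbb P(X_+=y\mid X_-)\ge\pi-\omega^2\ge\pi/2.$$
Bayes' formula and $\omega\le3\pi$ now give
$$|\mathbb E(X\mid X_-,X_+=y)-p|\le\frac{p(1-p)\,\omega}{\mathbb P(X_+=y\mid X_-)}\le2\omega+6(\delta+\omega).$$
Adding the first bound completes the proof. ∎

The next lemma compares unit contrast vectors, an idea used in [2].

**Lemma B.2.** *Let $y_i=\mu+\delta\,\mathbf 1\{i\le q\}+\xi_i$ for $1\le i\le N$, where $\delta>0$, $1\le q<N$, and $|\sum_{i\in I}\xi_i|\le\sigma\sqrt{|I|}$ for every interval $I$. If the CUSUM of $y$ at $m$ is at least its CUSUM at $q$, then*
$$|m-q|\le\frac{12\sigma^2}{\delta^2}\cdot\frac N{\min(q,N-q)}.$$

*Proof.* Write the CUSUM at $m$ as $w_m^\top y$, where $w_m$ is a unit vector whose entries sum to zero. Put $h=\|w_m-w_q\|_2$. Up to an additive constant, $y=\delta\sqrt{q(N-q)/N}\,w_q+\xi$. The vector $w_m-w_q$ is constant on each of at most three intervals, so Cauchy–Schwarz gives
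$$0\le(w_m-w_q)^\top y\le-\frac{\delta h^2}2\sqrt{\frac{q(N-q)}N}+\sqrt3\,\sigma h.$$
Thus $h^2q(N-q)/N\le12\sigma^2/\delta^2$. For $m\le q$,
$$h^2\ge1-(w_m^\top w_q)^2=1-\frac{m(N-q)}{q(N-m)}=\frac{N(q-m)}{q(N-m)}\ge\frac{q-m}q.$$
For $m\ge q$, symmetry gives $h^2\ge(m-q)/(N-q)$. In either case the claim follows. ∎
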